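# Certifying Faster Rates: Honest Spectral Norm Confidence Sets in High Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d$ precision matrix with $s$ nonzero entries per column can be estimated from $n$ Gaussian samples faster than the usual spectral norm rate $s\sqrt{\log d/n}$ when its nonzero entries are large. We ask whether the data can confirm this gain. For bounded eigenvalues and $s\ge\log^2d$, we study confidence sets that are valid for all $s$-sparse precision matrices.

If $s\le d^{1/3-\varepsilon}$, no gain can be confirmed. The diameter is at least of order $\min\{1,s\sqrt{\log d/n}\}$ at every matrix that meets the sparsity and eigenvalue bounds with a factor two to spare. If $s\ge d^{1/3}\log d$ and $n\gtrsim s\log d$, the optimal diameter under the large entry condition has order $\min\{1,(sd\log(ed/s))^{1/4}/\sqrt n\}$, which can vanish even when $n\ll\min\{s^2,d\}$.

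With $s_2\le d^{1/4}$ small entries per column and $n\gtrsim s\log d$, our set has diameter at most $n^{-1/2}\min\{s,\,(s(1+s_2)d)^{1/4},\,s^{1/3}d^{1/4},\,\sqrt d\}$ up to logarithms. We prove that this is optimal up to logarithms when $n\ge d^3$. Computing the set takes exponential time.

## 1 INTRODUCTION

Let $X\sim N_d(0,\Sigma^*)$. The zeros of the precision matrix $\Theta^*=\Sigma^{*-1}$ determine the conditional independence graph of $X$, and a basic task is to estimate $\Theta^*$ from $n$ samples when each column has at most $s$ nonzero entries. Neighborhood selection [14], the graphical Lasso [17] and CLIME [5] were designed for this setting. The benchmark for spectral norm error is $s\sqrt{\log d/n}$, which is minimax optimal for sufficiently sparse matrices [6].

Nonconvex penalties improve on this benchmark when the nonzero entries are large. Wang, Ren and Gu [22] give the rate $s/\sqrt n+\sqrt{\log d/n}$ when every nonzero entry exceeds a multiple of $\sqrt{\log d/n}$. With $s_2$ small entries per column, their bound gains the term $\sqrt{ss_2\log d/n}$. Related guarantees for penalized likelihood appear in [13, 20].

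These guarantees depend on the absence of small entries, which are the entries that a statistician cannot see. A user therefore does not know which error bound applies. The faster rate becomes a usable statement of accuracy only if there is a data-driven error bound that is valid for every sparse $\Theta^*$ and small when the entries are large.

In this paper we determine how small such a bound can be. We assume bounded eigenvalues and $s\ge\log^2d$. The upper bounds also assume $n\gtrsim s\log d$.

1. For $s\le d^{1/3-\varepsilon}$, no valid bound improves on $\min\{1,s\sqrt{\log d/n}\}$. This holds at each individual matrix with some slack in the sparsity and eigenvalue constraints, however large its entries are.
2. For $s\ge d^{1/3}\log d$, the best valid bound under the large entry condition is $\min\{1,(sd\log(ed/s))^{1/4}/\sqrt n\}$, up to constants. It is smaller than the uncertified rate of [22].
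3. Small entries lead to further rates, attained by estimating power sums of the column errors. For $s_2\le d^{1/4}$ and $n\ge d^3$, we show that these rates are optimal up to a factor $\log d$.

The threshold $d^{1/3}$ and the rate in item 2 were found by Cai and Wu [7] for detecting a sparse mean or covariance matrix. Section 4.3 explains what we take from their work and what is new.

Section 2 fixes notation, Section 3 constructs the confidence set, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_1$ for the largest absolute column sum. The submatrix of $B$ with rows $A$ and columns $A'$ is $B_{AA'}$. For a set $E$ of index pairs, $P_E$ sets all entries outside $E$ to zero. Throughout,
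$$\ell=\log(ed/s).$$
Let $\mathcal U(s,\kappa)$ be the set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$ and at most $s$ nonzero entries per column.

### 2.2 Honest Confidence Sets

A data-dependent set $\mathcal C$ is *honest* if $\mathbb P_\Theta(\Theta\in\mathcal C)\ge1-\alpha$ for all $\Theta\in\mathcal U(s,\kappa)$. Its diameter in spectral norm is $|\mathcal C|$. Our lower bounds use the standard link with testing.

**Lemma 2.1.** Let $\Pi_0,\Pi_1$ be priors carried by subsets $\mathcal A_0,\mathcal A_1$ of $\mathcal U(s,\kappa)$ at spectral distance at least $r$. Suppose the two mixture laws of the sample are within total variation $\alpha$. Then for every honest $\mathcal C$, some $\Theta\in\mathcal A_0$ has $\mathbb P_\Theta(|\mathcal C|\ge r)\ge1-3\alpha$.

Indeed, under the first mixture $\mathcal C$ meets $\mathcal A_0$ with probability at least $1-\alpha$, and it meets $\mathcal A_1$ with probability at least $1-2\alpha$.

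## 3 NEIGHBORHOOD SELECTION WITH AN ERROR CERTIFICATE

### 3.1 Properties of Sparse Error Matrices

If $W$ approximates $\Theta^*$ with error $B=W-\Theta^*$, then $\Sigma^*B=\Sigma^*W-I$ can be estimated without bias from fresh data. Two features of this matrix control $\|B\|_2$.

**Lemma 3.1.** Let $B$ have at most $2s$ nonzero entries in each row and column, and let $\Sigma$ have spectrum in $[1/\kappa,\kappa]$. For all integers $q\ge1$ and $1\le k\le d$,
$$\|B\|_2\le\kappa\max_{|A|=|A'|=k}\|(\Sigma B)_{AA'}\|_2+C_\kappa\sqrt s\Big(\frac1k\sum_j\|\Sigma Be_j\|_2^{2q}\Big)^{1/(2q)}.$$

We apply the lemma to the *bias* of an estimator and bound the noise separately. Applying it to the whole error would cost $s/\sqrt n$, since the noise in one column can already have size $\sqrt{s/n}$.

### 3.2 The Proposed Confidence Set

The procedure uses $s$, $\kappa$, $\alpha$ and an integer $q_0\ge1$. Each $C$ below is a sufficiently large constant. For each $q\le q_0$, split the sample into $4q+1$ parts of size $n_1=\lfloor n/(4q+1)\rfloor$ and proceed as follows.

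**1. Selection.** Let $\mathbf X$ be the first part. For $N\not\ni j$ with $|N|<s$, put
$$L_j(N)=\min_\beta\|\mathbf X_{*j}-\mathbf X_{*N}\beta\|_2^2+\lambda|N|,\qquad\lambda=C\log d.$$
Among graphs with all degrees below $s$, choose one whose neighborhoods $N_j$ minimize $\max_j\{L_j(N_j)-\min_NL_j(N)\}$. Let $E$ consist of its edges, in both orientations, and the diagonal.

**2. Refitting.** Put $\gamma=1-\kappa^{-2}$ and $J=\lceil C\log(dn)\rceil$. Divide one part into batches of sizes
$$b_t=\lfloor n_1/(2J)\rfloor+\lfloor n_1(1-\gamma)\gamma^{J-t}/2\rfloor,\qquad t=1,\dots,J,$$
with sample covariance matrices $S_t$. Starting from $W^{(0)}=0$, iterate
$$W^{(t)}=W^{(t-1)}+\kappa^{-1}P_E\big(I-S_tW^{(t-1)}\big).\tag{3.1}$$
Doing this on $2q$ parts gives final iterates $W_1,\dots,W_{2q}$. The estimate is $\widehat\Theta=(W_1+W_1^\top)/2$.

**3. Certification.** Let $\widehat\Sigma_1,\dots,\widehat\Sigma_{2q}$ be the sample covariance matrices of the remaining parts. Put $R_l=I-\widehat\Sigma_lW_l$ and
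$$T=\sum_{j=1}^d\prod_{l=1}^q\langle R_{2l-1}e_j,R_{2l}e_j\rangle,\qquad\psi_k=\max_{|A|=|A'|=k}\|(R_1)_{AA'}\|_2.$$
With $x_k=k\log(ed/k)/n$, define
$$\widehat r=C\min_{1\le k\le d}\Big\{\psi_k+\|W_1\|_2(\sqrt{x_k}+x_k)+\sqrt s\Big(\frac{|T|+d^{(q+1)/2}(\|W_1\|_2^2/n)^q}{k}\Big)^{1/(2q)}\Big\}.\tag{3.2}$$

Let $\mathcal C_q$ be the spectral norm ball about $\widehat\Theta$ of radius $\min\{\widehat r,Cs\sqrt{\log d/n}\}$. Our confidence set is
$$\widehat{\mathcal C}=\mathcal U(s,\kappa)\cap\mathcal C_1\cap\dots\cap\mathcal C_{q_0}.$$
If $n\ge d$, we also require $\|\Theta^{-1}-\widehat\Sigma\|_2\le C\sqrt{d/n}$, where $\widehat\Sigma$ is the full sample covariance matrix.

## 4 THEORETICAL RESULTS

### 4.1 Assumptions

**Assumption 4.1.** The numbers $\kappa\ge2$, $\alpha\in(0,1/3)$ and $q_0$ are fixed, $d$ is sufficiently large, and $\log^2d\le s\le d$.

The constants $c,C,C_0$ depend only on $\kappa,\alpha,q_0$. We call an off-diagonal entry *small* if $0<|\Theta_{ij}|<C_0\sqrt{\log d/n}$, where $C_0$ is sufficiently large. Let $\mathcal V(s_2)$ consist of the matrices in $\mathcal U(s,\kappa)$ with at most $s_2$ small entries per column. Thus $\mathcal V(0)$ expresses the large entry condition of [22]. We impose no incoherence condition and no bound on $\|\Theta^*\|_1$.

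### 4.2 Main Theory

**Theorem 4.2 (Large Entry Magnitude).** Suppose Assumption 4.1 holds.

1. If $n\ge C_0s\log d$, then $\widehat{\mathcal C}$ is honest. For every $\Theta^*\in\mathcal V(0)$, with probability at least $1-\alpha$,
$$|\widehat{\mathcal C}|\le C\min\Big\{1,\ s\sqrt{\frac{\log d}{n}},\ \frac{(sd\ell)^{1/4}}{\sqrt n}\Big\}.$$
2. For every $n$, every honest $\mathcal C$ and every $\Theta^*\in\mathcal U(s/2,\kappa/2)$, with probability at least $1-3\alpha$,
$$|\mathcal C|\ge c\min\Big\{1,\frac{\rho_*}{\sqrt n}\Big\},\qquad\rho_*=\begin{cases}s\sqrt{\log(ed/s^3)},&s\le d^{1/3},\\ \big(sd\min\{\ell,s/d^{1/3}\}\big)^{1/4},&s>d^{1/3}.\end{cases}$$

The two bounds agree up to constants when $s\ge d^{1/3}\log d$, and up to constants depending on $\varepsilon$ when $s\le d^{1/3-\varepsilon}$. In between, they differ by at most a factor of order $\sqrt{\log d}$.

For example, take $s=d^{1/2}$ and $n=d^{0.9}$. Both $s/\sqrt n$ and $\sqrt{d/n}$ diverge, yet on $\mathcal V(0)$ the data certify an error of order $d^{-0.075}\log^{1/4}d$.

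The alternatives used in part 2 satisfy $\|\Theta-\Theta^*\|_1\le1$. Hence the lower bound persists if coverage is required only when $\|\Theta\|_1\le M$, as in [22], provided $\|\Theta^*\|_1\le M-1$.

We next allow small entries. For $q\ge1$, put
$$\rho_q=\Big[s^q\ell\,\big(d^{(q+1)/2}+d(1+s_2\log d)^q\big)\Big]^{1/(2q+2)}.$$

**Theorem 4.3 (Arbitrary Entry Magnitude).** Suppose Assumption 4.1 holds and $0\le s_2\le s$.

1. If $n\ge C_0s\log d$, then $\widehat{\mathcal C}$ is honest. For every $\Theta^*\in\mathcal V(s_2)$, with probability at least $1-\alpha$,
$$|\widehat{\mathcal C}|\le\frac C{\sqrt n}\min\big\{\sqrt n,\ \sqrt d,\ s\sqrt{\log d},\ \rho_1,\dots,\rho_{q_0}\big\}.$$
2. If $n\ge d^3$, then for every honest $\mathcal C$ there is $\Theta^*\in\mathcal V(s_2)$ such that, with probability at least $1-3\alpha$,
$$|\mathcal C|\ge\frac c{\sqrt n}\min\Big\{\sqrt d,\ s,\ \frac{(s(1+s_2)d)^{1/4}}{\sqrt{\log d}},\ s^{1/3}d^{1/4}\Big\}.$$

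The set $\widehat{\mathcal C}$ does not use $s_2$. For $q_0=2$ and $n\ge d^3$, the two parts agree within a factor $C\log d$ if $s_2\le d^{1/4}$, or $s\le d^{3/8}$, or $s\ge d^{3/4}$.

### 4.3 Comparisons with Existing Results

The closest work is that of Cai and Wu [7]. They test a zero mean matrix, or an identity covariance matrix, against sparse alternatives separated in spectral norm. The rates in Theorem 4.2 are essentially their detection rates. We also take two ideas from them: combining a scan with a quadratic statistic through a submatrix inequality, and planting a sparsified rank-one block. Three things are new here.

- *Arbitrary base points.* Neither inversion nor whitening preserves sparsity, so a result at the identity covariance does not transfer to a general $\Theta^*$. We construct a process that sparsifies the precision matrix while the covariance matrix remains an exact martingale.
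- *Unknown large entries.* A confidence set must tolerate up to $sd$ unknown parameters. Theorem 4.2 shows that they cost only a constant factor in the two sharp ranges.
- *Small entries.* Theorem 4.3 has no counterpart for a simple null hypothesis. It shows that small entries raise the optimal diameter polynomially above the detection rate.

The estimation results [13, 20, 22] bound the error under a signal strength condition but do not certify it. The intervals of [9, 18] concern individual entries. To our knowledge, optimal honest confidence sets in spectral norm have not previously been obtained for sparse precision matrices. Pötscher [16] showed that confidence sets built on sparse estimators must be large, and limits to adaptive inference are known for regression [4, 15] and low-rank matrices [8].

Among our tools, risk estimation by sample splitting follows [19], the decoupling step follows [12], and moment matching follows [11]. Martingale sparsification was used for a different purpose in [10].

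## 5 CONCLUSIONS

For $s\ge\log^2d$ and $n\gtrsim s\log d$, the gain from large entries cannot be certified when $s\le d^{1/3-\varepsilon}$, and we have found the optimal certificate when $s\ge d^{1/3}\log d$.

We have not proved the lower bound for small entries when $n<d^3$, nor the optimality of $\rho_q$ for $q\ge3$. Our procedure also searches over subsets. A fast replacement with the same guarantees would detect sparse principal components in a range that is believed to be computationally hard [2, 7].

## A PROOFS OF THE UPPER BOUNDS

We drop the stars. Let $E_j=\{i:(i,j)\in E\}$. Let $\Theta^E$ be the matrix whose $j$th column is $(\Sigma_{E_jE_j})^{-1}e_j$, padded with zeros. This column minimizes $(x-\Theta e_j)^\top\Sigma(x-\Theta e_j)$ over vectors $x$ supported on $E_j$. Put $\omega=\|\Theta^E\|_2\ge1/\kappa$.

**Proof of Lemma 3.1.** Put $a=(k^{-1}\sum_j\|Be_j\|_2^{2q})^{1/q}$, and let $A'$ index the $k$ longest columns. Every other column has squared norm at most $a$. By Hölder's inequality, $\|B_{*A'}\|_F^2\le ka$. Let $A$ index the $k$ longest rows of $B_{*A'}$, so that its other rows have squared norm at most $a$.

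By Cauchy–Schwarz, a matrix with $2s$-sparse rows and squared column norms at most $a$ has spectral norm at most $\sqrt{2sa}$. The same holds with rows and columns exchanged. Thus $B^0=P_{A\times A'}B$ satisfies $\|B-B^0\|_2\le2\sqrt{2sa}$. Since $(\Sigma B^0)_{AA'}=\Sigma_{AA}B_{AA'}$,
$$\|B^0\|_2\le\kappa\|(\Sigma B)_{AA'}\|_2+\kappa^2\|B-B^0\|_2.$$
Finally, $\|Be_j\|_2\le\kappa\|\Sigma Be_j\|_2$. ∎

**Lemma A.1.** If $\Theta\in\mathcal V(s_2)$, then with probability $1-o(1)$,
$$\max_j\|(\Theta^E-\Theta)e_j\|_2^2\le Cs_2\log d/n.$$

*Proof.* Fix $j$, let $S$ be its true neighborhood, and write $\mathbf X_{*j}=\mathbf X\beta+\epsilon$ with $\beta_i=-\Theta_{ij}/\Theta_{jj}$ for $i\ne j$ and $\beta_j=0$. The noise is independent of the other columns and has variance at most $\kappa$.

Let $H_N$ project onto the span of $\mathbf X_{*N}$. The projections $H'=H_{N\cup S}-H_N$ and $H''=H_{N\cup S}-H_S$ have ranks $a=|S\setminus N|$ and $b=|N\setminus S|$, and
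$$L_j(N)-L_j(S)=\|H'(\mathbf X\beta+\epsilon)\|_2^2-\|H''\epsilon\|_2^2+\lambda(b-a).$$
At most $d^{a+b}$ sets $N$ have a given value of $a+b$. Chi-square tail bounds therefore give $\|H'\epsilon\|_2^2+\|H''\epsilon\|_2^2\le\lambda(a+b)$ for all $j$ and $N$, with probability $1-o(1)$.

Since $n\ge C_0s\log d$, with the same probability every Gram matrix of at most $2s$ columns has least eigenvalue at least $cn$. Then $\|H'\mathbf X\beta\|_2^2\ge cn\|\beta_{S\setminus N}\|_2^2$, so
$$L_j(N)-L_j(S)\ge2cn\|\Theta_{S\setminus N,j}\|_2^2-2\lambda a\ge cn\|\Theta_{S\setminus N,j}\|_2^2-2\lambda s_2.$$
The last step uses $cn\Theta_{ij}^2\ge2\lambda$ for each nonzero entry that is not small.

It follows that the true graph has selection criterion at most $2\lambda s_2$, and hence so does the selected graph. Thus $cn\|\Theta_{S\setminus N_j,j}\|_2^2\le4\lambda s_2$. The minimizing property of $\Theta^Ee_j$ completes the proof. ∎

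**Lemma A.2.** Let $\Theta\in\mathcal U(s,\kappa)$. Conditionally on $E$, the final iterate $W$ of (3.1) and its mean $\overline W$ satisfy
$$\|\overline W-\Theta^E\|_F\le\frac1n,\qquad\mathbb E\|W-\overline W\|_2^2\le\frac{C\omega^2s}n,\qquad\operatorname{Var}\langle A,W\rangle\le\frac{C\omega^2}n\|A\|_F^2$$
for every matrix $A$.

*Proof.* Let $\mathcal L$ be a linear map on matrices supported on $E$ that does not increase the Frobenius norm. Let $S=Z^\top Z/b$ be the sample covariance matrix of $b\ge s$ observations. We first claim that for every fixed $Y$,
$$\mathbb E\|\mathcal LP_E((S-\Sigma)Y)\|_2^2\le C\|Y\|_2^2\,s/b.\tag{A.1}$$
For an independent copy $Z'$, a rotation shows that $Z^\top Z-Z'^\top Z'$ has the law of $Z^\top Z'+Z'^\top Z$. By Jensen's inequality, it suffices to treat $Z^\top Z'/b$ in place of $S-\Sigma$.

Given $Z$, the matrix $P_E(Z^\top Z'Y)$ is Gaussian. For $A$ supported on $E$, its inner product with $A$ has variance
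$$\|ZAY^\top\Sigma^{1/2}\|_F^2\le\kappa\|Y\|_2^2\max_j\|Z_{*E_j}\|_2^2\,\|A\|_F^2.$$
Applying $\mathcal L$ preserves this covariance bound. Enlarging a Gaussian covariance increases the expectation of a convex function, so we may compare with a matrix $G$ having independent standard normal entries on $E$. By [1, Theorem 3.1] and Gaussian concentration, $\mathbb E\|G\|_2^2\le C(s+\log d)\le Cs$. Also $\mathbb E\max_j\|Z_{*E_j}\|_2^2\le Cb$. This proves (A.1).

The map $\mathcal QA=A-\kappa^{-1}P_E(\Sigma A)$ contracts the Frobenius norm by a factor $\gamma$ on matrices supported on $E$. With the martingale differences $\zeta_r=\kappa^{-1}P_E((S_r-\Sigma)W^{(r-1)})$,
$$W^{(t)}=\Theta^E-\mathcal Q^t\Theta^E-\sum_{r\le t}\mathcal Q^{t-r}\zeta_r.$$
We have $\|\Theta^E\|_F\le\kappa\sqrt d$, and $J$ is chosen so that $J\kappa\sqrt d\,\gamma^{J/2}\le1/n$. This gives the first assertion.

Let $y_t=(\mathbb E\|W^{(t)}\|_2^2)^{1/2}$. By (A.1),
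$$y_t\le\omega+\kappa\sqrt d\,\gamma^t+C\sqrt{sJ/n}\sum_{r\le t}\gamma^{t-r}y_{r-1}.$$
The factor $sJ/n$ is small when $C_0$ is large, so induction gives $y_t\le2\omega+2\kappa\sqrt d\,\gamma^{t/2}$. Since $b_r\ge cn\gamma^{J-r}$,
$$\sum_{r\le J}\gamma^{J-r}y_{r-1}/\sqrt{b_r}\le C\omega/\sqrt n.$$
Together with (A.1), this gives the second assertion. Together with $\operatorname{Var}\langle A,SY\rangle\le2\kappa^2\|A\|_F^2\|Y\|_2^2/b$, it gives the third. ∎

**Lemma A.3.** Put $B=\overline W-\Theta$ and $F=\sum_j\|\Sigma Be_j\|_2^{2q}$. For each fixed $\delta>0$, with conditional probability at least $1-\delta$,
$$|T-F|\le F/2+C_\delta\,d^{(q+1)/2}(\omega^2/n)^q.$$

*Proof.* Given $E$, the $R_l$ are independent with mean $-\Sigma B$, so $\mathbb ET=F$. Lemma A.2 and the law of total variance give $\operatorname{Var}\langle A,R_l\rangle\le\tau^2\|A\|_F^2$, with $\tau^2=C\omega^2/n$.

The statistic $T$ is linear in each $R_l$. Its variance can therefore only increase if we replace the noise in each $R_l$, in turn, by independent $N(0,\tau^2)$ entries. The columns then become independent. With $a_j=\|\Sigma Be_j\|_2^2$, we obtain for any $\epsilon>0$
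$$\operatorname{Var}T\le\sum_j\big[(a_j^2+2\tau^2a_j+d\tau^4)^q-a_j^{2q}\big]\le\sum_j\big[(a_j+\sqrt d\,\tau^2)^{2q}-a_j^{2q}\big]\le\epsilon F^2+C_\epsilon d^{q+1}\tau^{4q}.$$
Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 4.3(1).** Fix $q$. Bernstein's inequality and a union bound over nets of $k$-sparse unit vectors show that, with probability $1-o(1)$, for all $k$ and $|A|=|A'|=k$,
$$\|((\widehat\Sigma_1-\Sigma)W_1)_{AA'}\|_2\le C\|W_1\|_2(\sqrt{x_k}+x_k).$$
With probability at least $1-\alpha/(2q_0)$, this bound holds together with Lemmas A.1 and A.3 and the bound $\|W_1-\overline W\|_2\le C\omega\sqrt{s/n}$. We work on this event. In particular, $\omega/2\le\|W_1\|_2\le2\omega$.

*Coverage.* We have
$$R_1=-\Sigma B-\Sigma(W_1-\overline W)-(\widehat\Sigma_1-\Sigma)W_1.\tag{A.2}$$
Apply Lemma 3.1 to $B$, bounding its first term by (A.2) and its second by Lemma A.3. The last term in (3.2) is at least $\|W_1\|_2\sqrt{s/n}$, so it absorbs $\|W_1-\overline W\|_2$. Hence $\|\widehat\Theta-\Theta\|_2\le\|W_1-\Theta\|_2\le\widehat r$.

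If $\Theta\in\mathcal V(s_2)$ and $w=1+s_2\log d$, then Lemmas A.1 and A.2 give
$$\max_j\|Be_j\|_2^2\le Cw/n,\qquad\|B\|_2\le C\sqrt{sw/n}.\tag{A.3}$$
Every $\Theta\in\mathcal U(s,\kappa)$ lies in $\mathcal V(s)$, and $\omega\le\kappa+\|B\|_2+1/n$. Thus we also have $\|\widehat\Theta-\Theta\|_2\le Cs\sqrt{\log d/n}$. For $n\ge d$, the standard bound $\|\widehat\Sigma-\Sigma\|_2\le C\sqrt{d/n}$ holds with probability $1-o(1)$. So $\widehat{\mathcal C}$ is honest.

*Diameter.* The first three terms of the claimed minimum hold by construction. We may therefore assume $\rho_q^2\le\min\{n,d\}$. Put $\Phi=d^{(q+1)/2}+dw^q$ and $k=\lceil\rho_q^2/\ell\rceil\le d$. Then
$$sw\le s(\Phi/k)^{1/q}\le\rho_q^2.$$
It follows that $s/\ell\le k\le2\rho_q^2/\ell$, and so $x_k\le4\rho_q^2/n$.

By (A.3), $\|B\|_2\le C\rho_q/\sqrt n$ and $\omega\le C$. By Lemma A.3, $|T|\le C\Phi/n^q$. By (A.2), $\psi_k\le C\rho_q/\sqrt n$. Substituting in (3.2) gives $\widehat r\le C\rho_q/\sqrt n$. ∎

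Theorem 4.2(1) is the case $s_2=0$, $q=1$.

## B PROOF OF THEOREM 4.2(2)

Write $\Theta_0=\Theta^*$ and $\Sigma_0=\Theta_0^{-1}$. In Step 5 we choose an integer $k\in[s,d]$ and a number $\mu$ with $0<\mu^2\le\log d$. For a small constant $c_0$, put
$$\theta=\min\Big\{\frac\mu{\sqrt n},\frac{c_0}s\Big\},\quad m=\Big\lfloor\frac{ks}{20}\Big\rfloor,\quad\eta=\frac{2\theta}{k^2},\quad p=\frac sk,\quad h=\frac{\log d}{\log(e/p)}.$$
Note that $1\le h\le\log d$ and $p\log d\le h$.

**Step 1: A sparsifying martingale.** Let $K$ be a uniformly random set of $k$ indices. Let $v$ have independent uniform signs on $K$ and zeros elsewhere. Start from $\Theta^{(0)}=\Theta_0-m\eta vv^\top$, and write $\Sigma^{(t)}=(\Theta^{(t)})^{-1}$.

At step $t=1,\dots,m$, draw $(i,j)$ uniformly from $K^2$ and set
$$A_t=v_iv_j(e_ie_j^\top+e_je_i^\top),\qquad\Gamma=(\Theta^{(t-1)}+\eta vv^\top)^{-1},\qquad\theta_t=\frac\theta{1-\eta v^\top\Gamma v},$$
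$$\Sigma^{(t)}=\Gamma+\theta_t\Gamma A_t\Gamma.$$
Given $v$, the $A_t$ are independent with mean $\bar A=2vv^\top/k^2$. The Sherman–Morrison formula gives $\Sigma^{(t-1)}=\Gamma+\theta_t\Gamma\bar A\Gamma$. Therefore
$$\Sigma^{(t)}-\Sigma^{(t-1)}=\theta_t\Gamma(A_t-\bar A)\Gamma,\tag{B.1}$$
so the covariance matrix is a martingale.

On the precision side, $\Theta^{(t)}=\Gamma^{-1}-\theta_t(I+\theta_tA_t\Gamma)^{-1}A_t$. The last term is supported on $\{i,j\}^2$, and it equals $\theta A_t+O(\theta^2)$ while $\|\Gamma\|_2\le\kappa$.

Stop the process if some index is drawn more than $s/2$ times. Until then, induction gives
$$\Delta_t:=\Theta^{(t)}-\Theta_0=-\theta G_t+\Xi_t,\qquad G_t=(m-t)\bar A+\sum_{r\le t}A_r,\qquad\|\Xi_t\|_1\le Cs\theta^2.\tag{B.2}$$
All these matrices are symmetric and supported on $K^2$. Moreover $\|\Delta_t\|_1\le Cs\theta$, which keeps $\|\Gamma\|_2\le\kappa$ when $c_0$ is small.

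At time $m$ the dense term has disappeared. If the process has not stopped, then $\Theta^{(m)}\in\mathcal U(s,\kappa)$. Since $v^\top G_mv=2m$,
$$\|\Theta^{(m)}-\Theta_0\|_2\ge2m\theta/k-Cs\theta^2\ge s\theta/20.\tag{B.3}$$

**Step 2: A regularity event.** Put $Q_t=\Sigma^{(t)}-\Sigma_0$. Let $\mathcal E_t$ be the event that the process has not stopped by time $t$, that
$$\max_i\|Q_re_i\|_2^2\le C\theta^2sh,\qquad\|Q_r\|_{\max}\le C\theta h\tag{B.4}$$
for all $r\le t$, and that
$$\|Q_r\|_F^2\le C\theta^2ks,\qquad\sum_i(Q_r)_{ii}^2\le C\theta^2kh\tag{B.5}$$
for those $r\in\{0,m\}$ with $r\le t$. We show that $\mathbb P(\mathcal E_m)$ is as close to one as we wish when $C$ and $d$ are large.

By Chernoff's bound, the stopping probability is at most $d(e/5)^{s/2}=o(1)$. Let $\sigma_i=\Sigma_0e_i$, and write $G_t=m\bar A+\widetilde G_t$ with $\widetilde G_t=\sum_{r\le t}(A_r-\bar A)$. By Hoeffding's inequality, $\max_i\langle\sigma_i,v\rangle^2\le C\log d$ with probability $1-o(1)$. On that event, $|\sigma_i^\top m\bar A\sigma_j|\le Ch$ and $\|m\bar A\sigma_i\|_2^2\le Csh$.

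For fixed vectors $a,b$, conditionally on $v$,
$$\mathbb E(a^\top\widetilde G_tb)^2\le p\|a_K\|_2^2\|b_K\|_2^2,\qquad\mathbb E\|\widetilde G_tb\|_2^2\le s\|b\|_2^2.\tag{B.6}$$
The summands of $\widetilde G_t$ have bounded norm. Bennett's inequality and Talagrand's inequality for empirical processes [3] therefore give
$$\mathbb P\big(|\sigma_i^\top\widetilde G_t\sigma_j|>x\big)\le2e^{-cx\log(1+cx/p)},\qquad\mathbb P\big(\|\widetilde G_t\sigma_i\|_2>C(\sqrt s+\sqrt{px}+x)\big)\le e^{-x}.$$
Take $x=Ch$ in the first bound and $x=5\log d$ in the second, and recall that $s\ge\log^2d$. With probability $1-o(1)$, for all $t,i,j$,
$$|\sigma_i^\top G_t\sigma_j|\le Ch,\qquad\|G_t\sigma_i\|_2^2\le Csh.$$
Now (B.4) follows from (B.2), from $s\theta\le1$, and from the identities
$$Q_t=-\Sigma^{(t)}\Delta_t\Sigma_0=-\Sigma_0\Delta_t\Sigma_0+\Sigma_0\Delta_t\Sigma^{(t)}\Delta_t\Sigma_0.$$

For (B.5), we have $\mathbb E\|G_t\|_F^2\le Cks$ and $\|\Xi_t\|_F^2\le Ck\theta^2$. By (B.6) and the fourth moment bound for random signs,
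$$\mathbb E\sum_i(\sigma_i^\top G_t\sigma_i)^2\le C\,\mathbb E\sum_i\|(\sigma_i)_K\|_2^4\le Ck.$$
Apply Markov's inequality at $t=0$ and $t=m$. The quadratic term in $Q_t$ then contributes at most $C\sum_i\|\Delta_t\sigma_i\|_2^4\le C\theta^4s^2kh\le C\theta^2kh$ to the diagonal sum. This proves the claim.

**Step 3: The cost of sparsification.** The inner product of two likelihood ratios with respect to $N(0,\Sigma_0)^{\otimes n}$, for nearby covariances $\Sigma_0+Q$ and $\Sigma_0+Q'$, is
$$\Psi_n(Q,Q')=\det(I-\Theta_0Q\Theta_0Q')^{-n/2}.$$
Fix a symmetric $Q'$ that satisfies (B.4) and $\|Q'\|_2\le Cs\theta$. We claim that
$$\mathbb E\big[\Psi_n(Q_m,Q')1_{\mathcal E_m}\mid v\big]\le\Psi_n(Q_0,Q')1_{\mathcal E_0}\exp\big(\beta\|Q'_{KK}\|_F^2/\theta^2\big),\tag{B.7}$$
and likewise with $2n$ in place of $n$, where
$$\beta=C\big(\mu^4e^{C\mu^2h}s/k+\mu^2/s\big).$$

Work on $\mathcal E_{t-1}$, and put
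$$M=\Theta_0Q_{t-1}\Theta_0,\qquad V=\Theta_0\Gamma,\qquad H=V^\top Q'(I-MQ')^{-1}V.$$
The matrix $H$ is symmetric. The matrix $M=-\Delta_{t-1}+\Delta_{t-1}\Sigma^{(t-1)}\Delta_{t-1}$ is supported on $K^2$. Also $Ve_i$ is supported on $K$ for $i\in K$, because $V=I-(\Gamma^{-1}-\Theta_0)\Gamma$. Hence
$$\|H_{KK}\|_F\le C\|Q'_{KK}\|_F.$$
By (B.4) and $\|\Gamma-\Sigma^{(t-1)}\|_2\le C\theta$, both $(V-I)e_i$ and $Q'Ve_i$ have norm at most $C\theta\sqrt{sh}$. Expanding $H$ gives $H_{ij}=Q'_{ij}+O(\theta^2sh)$, so $\|H\|_{\max}\le C\theta h$.

Let $U$ have columns $v_ie_i$, $v_je_j$ and $v/k$, and let $Z=U^\top HU$. Then $A_t-\bar A=U\Omega U^\top$, where the nonzero entries of $\Omega$ are $\Omega_{12}=\Omega_{21}=1$ and $\Omega_{33}=-2$. The columns of $U$ have unit $\ell_1$ norm, so $\|Z\|_{\max}\le C\theta h$. By (B.1),
$$\log\frac{\Psi_n(Q_t,Q')}{\Psi_n(Q_{t-1},Q')}=-\frac n2\log\det(I_3-\theta_t\Omega Z)\le\xi+\xi',$$
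where $\xi=n\theta_t(Z_{12}-Z_{33})$ and $\xi'=Cn\theta^2\|Z\|_F^2$. Averaging over $(i,j)$,
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\frac{Cn^2\theta^2}{k^2}\|H_{KK}\|_F^2,\qquad\mathbb E\xi'\le\frac{Cn\theta^2}k\|H_{KK}\|_F^2.$$
Moreover $|\xi|\le C\mu^2h$ and $0\le\xi'\le C\mu^2h^2/s^2\le1$. Therefore
$$\mathbb Ee^{\xi+\xi'}\le\tfrac12\mathbb E(e^{2\xi}+e^{2\xi'})\le1+e^{C\mu^2h}\,\mathbb E\xi^2+C\,\mathbb E\xi'.$$
Iterating over the $m\le ks$ steps proves (B.7).

**Step 4: The second moment.** Let primes denote an independent copy of the process. For $t,t'\in\{0,m\}$, put
$$I_n(t,t')=\mathbb E\big[\Psi_n(Q_t,Q'_{t'})1_{\mathcal E_t}1_{\mathcal E'_{t'}}\big].$$
Let $\Lambda$ be the supremum of $\mathbb E_K\exp(2\beta\|Q'_{KK}\|_F^2/\theta^2)$ over symmetric $Q'$ satisfying (B.4) and (B.5). Apply (B.7) and Cauchy–Schwarz to each copy in turn, using $\Psi_n^2=\Psi_{2n}$. This gives
$$I_n(m,m)\le\Lambda^{1/2}I_{2n}(0,m)^{1/2}\le\Lambda^{3/4}I_{4n}(0,0)^{1/4}.$$

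Put $\pi=k/d$ and $\delta_i=1\{i\in K\}$. Since $\mathbb P(A\subseteq K)\le\pi^{|A|}$, replacing the $\delta_i$ by independent Bernoulli$(\pi)$ variables can only increase the mean of a power series with nonnegative coefficients. We use this twice.

First, the exponent in $\Lambda$ is a multilinear polynomial in the $\delta_i$ with nonnegative coefficients. By (B.4), its partial derivatives on $[0,1]^d$ are at most $y_0=C\beta sh$. Put $\pi'=\min\{1,\pi e^{y_0}\}$, so that $\mathbb Ee^{y\delta_i}\le e^{\pi'y}$ for $0\le y\le y_0$. Integrating out the variables one at a time and using (B.5),
$$\log\Lambda\le C\beta(\pi'^2ks+\pi'kh).\tag{B.8}$$

Second, $Q_0=a\Sigma_0vv^\top\Sigma_0$ for some $0\le a\le s\theta/k$. Hence
$$\Psi_{4n}(Q_0,Q_0')\le\exp\big(4s^2\mu^2(v^\top\Sigma_0v')^2/k^2\big).$$
We have $1+\pi(\cosh x-1)\le\exp(2x^2/\log(e/\pi))$, as one checks separately for $|x|$ below and above $\frac12\log(e/\pi)$. Given $v'$, the variable $v^\top\Sigma_0v'$ is therefore sub-Gaussian with variance proxy $Ck/\log(ed/k)$. Whenever the bracket is positive,
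$$I_{4n}(0,0)\le\Big(1-\frac{Cs^2\mu^2}{k\log(ed/k)}\Big)^{-1/2}.\tag{B.9}$$

**Step 5: Choice of parameters.** Let $c_1$ be a small constant.

*Case $s\le d^{1/3}$.* Put $g=d^{1/3}/s$, $k=\lceil s^2g\rceil$ and $\mu^2=c_1\log(eg)$. Then
$$h\le3,\qquad\beta s\le C\mu^2,\qquad e^{y_0}\le\sqrt{eg},\qquad\pi'\le C/(sg^{3/2}).$$
So (B.8) is at most $C\mu^2(g^{-2}+g^{-1/2})\le Cc_1$. Also $s^2\mu^2\le c_1k$.

*Case $s>d^{1/3}$.* Put $g=s/d^{1/3}$, $\ell'=\min\{\ell,g\}$, $k=\lceil\sqrt{sd/\ell'}\rceil$ and $\mu^2=c_1\sqrt{\ell'/g^3}$. Then
$$\mu^2\ell'h=c_1(\ell'/g)^{3/2}h\le Cc_1,$$
because $h\le C$ if $s\le\sqrt d$, while $g\ge d^{1/6}$ otherwise. Also $s^2\mu^2\le c_1k\ell'\le3c_1k\log(ed/k)$. Hence $\beta s\le C\mu^2\ell'$ and $\pi'\le Ck/d$. So (B.8) is at most
$$C\mu^2\ell'\Big(\frac{k^3}{d^2}+\frac{k^2h}{sd}\Big)\le Cc_1.$$

In both cases $I_n(m,m)\le1+Cc_1$ and $s\mu\ge c\rho_*$. Let $\Pi_1$ be the law of $\Theta^{(m)}$ given $\mathcal E_m$. The chi-square divergence of its mixture from the law under $\Theta_0$ is $I_n(m,m)/\mathbb P(\mathcal E_m)^2-1$. Choosing first the constants in Step 2 and then $c_1$ makes this at most $4\alpha^2$, so the total variation distance is at most $\alpha$. Lemma 2.1 with $\mathcal A_0=\{\Theta_0\}$, together with (B.3), completes the proof. ∎

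## C PROOF OF THEOREM 4.3(2)

Let $L=\lceil\log d\rceil$. If $s\le d^{1/3}$ or $s_2<L^2$, the claim follows from Theorem 4.2(2) at $\Theta^*=I$. Otherwise put $D=\lfloor d/2\rfloor$ and
$$k=\big\lfloor\min\{D,\ s^2,\ s^{2/3}D^{1/2},\ \sqrt{ss_2D}/L\}\big\rfloor,\quad p=\frac s{8k},\quad\pi=\frac kD,\quad\mu^2=\frac{c_1k}{s^2},$$
where $c_1$ is a small constant. Then $k\ge s/3$ and $p\le1/2$. It suffices to prove the lower bound $c\sqrt{k/n}$.

We first study the observation $Y=B+G$, where $G$ is a $D\times D$ standard Gaussian matrix.

**Step 1: A planted block resembles independent entries.** Let $u,v$ be independent uniform $k$-sparse sign vectors. Let $B_{ij}=\mu u_iv_j\xi_{ij}$, with independent Bernoulli$(p)$ variables $\xi_{ij}$. We compare this with the prior whose entries are independent with the same marginal law
$$\nu=\delta_0+\pi^2p\big(\tfrac12\delta_\mu+\tfrac12\delta_{-\mu}-\delta_0\big).$$
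Let $\phi$ be the standard normal density, and let $g_e,g_o$ be the even and odd parts of $\phi(\cdot-\mu)-\phi$. Given $u,v$, the entry $Y_{ij}$ has density
$$f+p(u_i^2v_j^2-\pi^2)g_e+pu_iv_jg_o,$$
where $f=\nu*\phi$ is even and $f\ge\phi/2$. Put
$$\beta_e=p^2\!\int g_e^2/f\le Cp^2\mu^4\le Cc_1^2/s^2,\qquad\beta_o=p^2\!\int g_o^2/f\le Cp^2\mu^2\le Cc_1/k.$$

For independent copies $u',v'$, let $r_1,r_2$ be the two support overlaps, with mean $\bar r=k^2/D$. Let $z_1=\langle u,u'\rangle$ and $z_2=\langle v,v'\rangle$. The divergence between the two laws of $Y$ satisfies
$$1+\chi^2\le\mathbb E\exp\big(\beta_e(r_1r_2-\bar r^2)+\beta_oz_1z_2\big)\le\mathbb Ee^{\beta_e(r_1^2-\bar r^2)}\;\mathbb Ee^{\beta_oz_1^2}.$$
Both $z_1$ and $r_1-\bar r$ are sub-Gaussian with variance proxy $k$. Comparison with the binomial law also gives $\mathbb Ee^{x(r_1-\bar r)}\le e^{\bar rx^2}$ for $|x|\le1$.

Write $r_1^2-\bar r^2=2\bar r(r_1-\bar r)+(r_1-\bar r)^2$ and apply Cauchy–Schwarz. Our choice of $k$ makes $\beta_ok$, $\beta_ek$ and $\beta_e\bar r^{3/2}$ at most $Cc_1$. Hence $\chi^2\le Cc_1$, and the total variation distance is at most $\alpha/2$.

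**Step 2: Making the independent entries sparse.** By the Markov brothers' inequality, every polynomial $P$ of degree at most $L$ satisfies
$$|P(\mu^2)-P(0)|\le2L^2\mu^2\max_{[0,1]}|P|.$$
By Hahn–Banach, this functional is represented by a signed measure on $[0,1]$ with total mass zero and total variation norm at most $2L^2\mu^2$. Push it forward under $y\mapsto\pm\sqrt y$. We obtain symmetric nonnegative measures $\sigma_\pm$ on $[-1,1]$, of equal mass at most $L^2\mu^2$, such that $\sigma_+-\sigma_-$ and $\frac12\delta_\mu+\frac12\delta_{-\mu}-\delta_0$ share their first $2L$ moments.

Put $\tau=\pi^2p\,\sigma_+([-1,1])$, and define two priors on $B$.

- Under $\Pi_0$, the entries are independent with law $(\delta_0+\pi^2p\,\sigma_+)/(1+\tau)$.
- Under $\Pi_1$, draw the planted matrix of Step 1. Then overwrite each entry independently, with probability $\tau/(1+\tau)$, by a draw from the normalized $\sigma_-$.

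Overwriting acts as a Markov kernel on $Y$. So the law of $Y$ under $\Pi_1$ is within $\alpha/2$ of its law under independent entries from $(\nu+\pi^2p\,\sigma_-)/(1+\tau)$. This entry law shares $2L$ moments with that of $\Pi_0$. By the Hermite expansion, their Gaussian convolutions are within total variation $(\sum_{l>2L}1/l!)^{1/2}=o(d^{-2})$. The laws of $Y$ under $\Pi_0$ and $\Pi_1$ are thus within $\alpha/2+o(1)$.

We have $D\tau\le c_1k^2L^2/(8sD)\le c_1s_2/8$. By Chernoff's bound, with probability $1-o(1)$ every row and column has at most $s_2/2$ entries drawn from $\sigma_\pm$ and at most $s/4$ planted entries.

By the matrix Bernstein inequality [21], the entries drawn from $\sigma_\pm$ form a matrix of norm at most $C(\sqrt{D\tau L}+L)=o(\sqrt k)$. Here we use $s>d^{1/3}$. The surviving planted entries form a matrix of norm at most $\mu s$. Testing it against $u$ and $v$ shows that its norm is at least $\mu s/16$. Also $\mathbb E\|B\|_F^2\le k^2L^2/s=o(d^2)$.

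After conditioning each prior on an event of probability $1-o(1)$, we therefore have the sparsity bounds, $\|B\|_F^2=o(d^2)$, and
$$\|B\|_2=o(\sqrt k)\ \text{ under }\Pi_0,\qquad c\sqrt k\le\|B\|_2\le\sqrt k\ \text{ under }\Pi_1.$$

**Step 3: Passing to precision matrices.** Put $A=B/(2\sqrt n)$ and
$$\Theta=\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix},$$
adding one independent coordinate if $d$ is odd. The two priors now lie in $\mathcal V(s_2)$ and $\mathcal U(s,\kappa)$, at spectral distance at least $c\sqrt{k/n}$.

An observation $(U,V)$ satisfies $U\sim N(0,(I-A^\top A)^{-1})$ and $V\mid U\sim N(AU,I)$. Replacing the law of $U$ by $N(0,I)$ changes the law of the sample by $o(1)$ in total variation. Indeed, since $n\ge d^3$, the Kullback–Leibler divergence is at most
$$Cn\|A^\top A\|_F^2\le C\|B\|_2^2\|B\|_F^2/n=o(1).$$

The modified sample can be simulated from $Y$. Draw independent standard Gaussian $n\times D$ matrices $\mathbf U$ and $G'$. On the event $\|\mathbf U\|_2\le2\sqrt n$, which has probability $1-o(1)$, set
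$$\mathbf V=\frac{\mathbf UY^\top}{2\sqrt n}+\Big(I-\frac{\mathbf U\mathbf U^\top}{4n}\Big)^{1/2}G'.$$
Given $\mathbf U$ and $B$, this is $\mathbf UA^\top$ plus standard Gaussian noise. The two mixture laws of the original sample are therefore within $\alpha/2+o(1)\le\alpha$, and Lemma 2.1 completes the proof. ∎
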